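\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathrm{R}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\DD}{\mathrm{D}^{\mathrm{MK}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\step}[1]{\smallskip\noindent\textsc{Step #1.}}

\title{Monge-Kantorovich ranks with spherical uniform reference\\
can amplify contamination in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

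\begin{document}
\maketitle

\begin{abstract}
Monge-Kantorovich depth and ranks are defined by transporting a distribution on $\R^d$ to a reference distribution, usually the spherical uniform one. We ask how far their known continuity can be made uniform over distributions. For the spherical uniform reference, every $d\ge3$ and every small $\eps$, we construct two smooth distributions within total variation distance $\eps$ whose ranks differ by a fixed amount on a set of probability at least $\eps^{\kappa}$, where $\kappa<1$ is an absolute constant. With a standard Gaussian reference, or a uniform reference on a convex body, this probability is always $O(\eps)$. The construction also shows that replacing one observation out of $n$ can change the semi-discrete empirical ranks of the others by a total of $n^{c/d}$. In the opposite direction, we prove that, for the spherical uniform reference in any fixed dimension, the probability tends to zero with $\eps$, uniformly over all absolutely continuous distributions. The optimal rate is not determined.
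\end{abstract}

\section{Introduction}

Ranks on the real line are insensitive to contamination, whatever the underlying distribution: if a fraction $\eps$ of a population is modified, its distribution function moves by at most $\eps$. Tukey's halfspace depth \cite{Tukey} has the same property in every dimension. Chernozhukov, Galichon, Hallin and Henry \cite{CGHH} introduced another extension of ranks and depth to $\R^d$. Their vector rank $\RR_P$ is the gradient of a convex function that pushes the distribution of interest $P$ to a reference distribution $F$. Their leading choice of $F$ is the spherical uniform distribution $U_d$, under which the radius is uniform on $[0,1]$ and the direction is independent and uniform. They mention the standard Gaussian and the uniform distribution on a cube as alternatives.

The main result of \cite{CGHH}, Theorem 3.1 there, is a continuity theorem at a fixed, regular $P$: weakly consistent estimators of $P$ yield locally uniformly consistent ranks. Its assumptions were relaxed, and its conclusion strengthened, by Hallin et al.\ \cite{HBCM} and Ghosal and Sen \cite{GS}. The density of $U_d$ is proportional to $\|u\|^{1-d}$, and Figalli \cite{Fig18} dealt with the difficulty that this singularity creates for regularity theory. All these results concern one distribution at a time.

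Work on robustness has concentrated on the quantile map $\QQ_P$, the inverse of $\RR_P$. Its breakdown point was found in \cite{AG,PP}, and its influence function, which has a pole, was studied in \cite{GSWA}. There is also a large literature on H\"older stability of $\QQ_P$ in Wasserstein distance; see \cite{DM} and, for a sharp exponent, \cite{WW}. The closest negative result is due to Letrouit \cite{Let}, who constructed an unbounded reference density for which that stability fails. Lipschitz estimates are available when both densities are regular and nondegenerate \cite{CDK}. For distributions with $J$ atoms, Bansil and Kitagawa \cite{BK} bound the change in the cells $\QQ_P^{-1}(y)$ by a multiple of $J$ times the total variation distance. The factor $J$ is needed there even on the line, where ranks are stable. None of these results says how many ranks a small contamination can move when the reference is $U_d$ and $P$ is unrestricted.

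This is the question we address. Fix a threshold $\lambda>0$, and consider the fraction of the population whose rank moves by more than $\lambda$ when $P$ is perturbed by $\eps$ in total variation. A standard convexity argument shows that this fraction is $O(\eps)$ for the Gaussian and cube references. One might expect the same for $U_d$. For that reference, we prove the following.
\begin{itemize}
\item[(a)] If $d\ge3$ and $\lambda$ is small enough, the fraction can be as large as $\eps^\kappa$, for an absolute constant $\kappa<1$. This is our main result, Theorem~\ref{thm:lower}.
\item[(b)] In every dimension, the fraction tends to zero with $\eps$, uniformly over all absolutely continuous distributions (Theorem~\ref{thm:upper}).
\item[(c)] If $d\ge3$, replacing one of $n$ observations can change the semi-discrete empirical ranks of the others by a total of $n^{c/d}$ (Corollary~\ref{cor:sample}).
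\end{itemize}
The continuity theorem of \cite{CGHH} thus has a distribution-free counterpart for $U_d$, but for $d\ge3$ that counterpart cannot have the linear rate that the alternative references have.

The lower bound comes from a branching construction of two convex partitions of the ball, in which a small displacement of mass near the origin is doubled repeatedly on its way out. We turn the partitions into transport maps by a separation of scales, the device by which Carlier, Galichon and Santambrogio \cite{CGS} obtain Knothe's map as a limit of Brenier maps. The proof of (b) adapts the Alexandrov-Bakelman-Pucci contact set method \cite{CC}.

\subsection*{Notation, conventions and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^d$ for the closed unit ball of $\R^d$, and $T\#\mu$ for the image of a measure $\mu$ under a map $T$. The largest measure dominated by both $P$ and $P'$ is $P\wedge P'$; its mass is $1-\TV(P,P')$, where $\TV(P,P')=\sup_A|P(A)-P'(A)|$. Primes never denote derivatives. Hessians of convex functions are taken in the sense of Alexandrov. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

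Let $F$ be absolutely continuous. For every $P$, there is an $F$-a.e.\ unique gradient of a convex function $\QQ_P$ with $\QQ_P\#F=P$. If $P$ is absolutely continuous, $\QQ_P$ has a $P$-a.e.\ inverse $\RR_P$, also the gradient of a convex function \cite{McC95}. We use four known facts.
\begin{itemize}
\item[(F1)] If $P_n\to P$ weakly, then $\QQ_{P_n}\to\QQ_P$ in $F$-probability. If these measures are absolutely continuous and $\TV(P_n,P)\to0$, then $\RR_{P_n}\to\RR_P$ in $P$-probability. Both statements follow from the uniqueness of the cyclically monotone coupling and its preservation under weak limits \cite{McC95}.
\item[(F2)] For $\varphi$ convex and $\Theta\ge0$ Borel, $\int\Theta(\nabla\varphi)\det D^2\varphi\le\int\Theta$, where the first integral is over the interior of the domain of $\varphi$. If $\nabla\varphi$ pushes a density $p$ to a density $f$, then $p=f(\nabla\varphi)\det D^2\varphi$ a.e.\ on $\{p>0\}$ \cite[Section 4]{McC97}.
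\item[(F3)] For finite convex functions $\varphi_1,\varphi_2$ and a Borel set $E$, the Lebesgue measure of $\partial(\varphi_1+\varphi_2)(E)$ is at least that of $\partial\varphi_1(E)$ \cite[Chapter 2]{Fig17}.
\item[(F4)] Let $F$ have compact support, and let $P,P'$ be carried by the same distinct points $y_1,\dots,y_J$, with weights $\pi_j,\pi_j'$. Then \cite[Theorem 1.3]{BK}
\[
\textstyle\sum_jF\big(\QQ_P^{-1}(y_j)\,\triangle\,\QQ_{P'}^{-1}(y_j)\big)\le4J\sum_j|\pi_j-\pi_j'|.
\]
\end{itemize}

\subsection*{Outline of the paper}

Section~\ref{sec:mod} defines the modulus of continuity and reviews the benchmark cases. Section~\ref{sec:main} states the results for the spherical uniform reference, and Section~\ref{sec:emp} treats empirical ranks. Appendix~\ref{app:A} sets out the geometric construction. All proofs are in Appendix~\ref{app:B}.

\section{Depth, ranks and their modulus of continuity}\label{sec:mod}

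\subsection{Monge-Kantorovich depth and ranks}

When $F=U_d$, the \emph{Monge-Kantorovich (MK) rank} of $y$ is $r_P(y):=\|\RR_P(y)\|$, which is uniform on $[0,1]$ under $P$. The \emph{MK depth} of $y$ is the halfspace depth of $\RR_P(y)$ under $U_d$, namely
\[
\DD_P(y)=U_d\{u:\ u_1\ge r_P(y)\}.
\]
It is a continuous, strictly decreasing function of the rank.

\begin{definition}[Distribution-free modulus]
For a reference $F$ and $\eps,\lambda>0$, let
\[
\omega_F(\eps,\lambda):=\sup\ (P\wedge P')\{y:\ \|\RR_P(y)-\RR_{P'}(y)\|>\lambda\},
\]
where the supremum is over all absolutely continuous $P,P'$ with $\TV(P,P')\le\eps$.
\end{definition}

The measure $P\wedge P'$ describes the part of the population that has not been modified, and both rank maps are uniquely defined almost everywhere for it.

\begin{remark}[Choice of metric]
The bounded Lipschitz metric of \cite{CGHH} cannot be used here. Ranks are invariant under dilations of the data, and a dilation brings any two distributions arbitrarily close in that metric.
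\end{remark}

\subsection{Univariate, Gaussian and uniform reference distributions}

For $F=U_1$, we have $\RR_P(y)=2P(-\infty,y]-1$, so $\omega_F(\eps,\lambda)=0$ once $2\eps\le\lambda$. The next statement covers the alternative references of \cite{CGHH}. It is a form of the convexity of entropy along generalized geodesics \cite[Chapter 9]{AGS}. We include it for comparison and claim no novelty for it.

\begin{proposition}[Linear modulus]\label{prop:bench}
If $F$ is the standard Gaussian distribution on $\R^d$, then $\omega_F(\eps,\lambda)\le8\eps/\lambda^2$. If $F$ is uniform on a convex body contained in a ball of radius $a$, then $\omega_F(\eps,\lambda)\le4a^2\eps/\lambda^2$.
\end{proposition}

With the Gaussian reference, applying the $\chi_d$ distribution function to $\|\RR_P\|$ gives a scalar rank that is uniform on $[0,1]$. That function is Lipschitz, so the linear bound persists. The contrast with the next section is therefore not a matter of the scale on which ranks are recorded.

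\section{The modulus with spherical uniform reference distribution}\label{sec:main}

From now on $F=U_d$, unless stated otherwise.

\subsection{Amplification of contamination}

We now state the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $\kappa,\lambda_0\in(0,1)$ with the following property. For every $d\ge3$ and every $0<\eps\le\eps_0(d)$, there are two finite mixtures $P,P'$ of the same spherical Gaussian distributions on $\R^d$ such that
\[
\TV(P,P')\le\eps\qquad\text{and}\qquad(P\wedge P')\{y:\ r_{P'}(y)-r_P(y)>\lambda_0\}\ge\eps^\kappa .
\]
In particular, $\omega_{U_d}(\eps,\lambda_0)\ge\eps^\kappa$.
\end{theorem}

The theorem concerns the scalar rank, so it passes to depth. It also passes to the usual gross error model.

\begin{corollary}[Depth under contamination]\label{cor:depth}
For $d\ge3$ there is $\lambda_d>0$ such that, for every $0<\eps\le\eps_0(d)$, some absolutely continuous distributions $G,H$ satisfy
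\[
G\big\{y:\ |\DD_{(1-\eps)G+\eps H}(y)-\DD_G(y)|\ge\lambda_d\big\}\ge\eps^\kappa/2 .
\]
\end{corollary}

Here is the mechanism. Take $d=3$ and a thin cone around a ray from the origin. At radius $r$, a flat wall of the cone has width proportional to $r$, and the density is proportional to $r^{-2}$. A small parallel shift of the wall therefore sweeps the same mass in every dyadic shell. Now push the narrow end of the cone outward, and let walls that extend over about $k$ shells give way, so that the mass of the cone is unchanged. Each shell absorbs only a fraction of order $1/k$ of the displaced mass. The cone can thus be trimmed and shortened $k$ times while a fixed part of the push survives. We arrange each trimming so that the piece removed receives a push of its own, a fixed fraction of the original one. For large $k$, the new pushes add up to more than twice the old one. Repeating this over the scales between $\eps$ and $1$ gains a power of $1/\eps$.

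\subsection{Uniform continuity}

The amplification cannot go so far that a vanishing contamination moves a fixed fraction of the ranks.

\begin{theorem}[Uniform continuity in total variation]\label{thm:upper}
For every $d\ge1$ and $\lambda>0$, $\omega_{U_d}(\eps,\lambda)\to0$ as $\eps\to0$.
\end{theorem}

No condition on moments, supports or smoothness is involved. Hence, on any class of densities that can be estimated uniformly consistently in $L^1$, the plug-in ranks and depth are uniformly consistent in $P$-measure.

\begin{remark}[What is not proved]
The distributions in Theorem~\ref{thm:lower} depend on $\eps$ and have structure at many scales; the theorem is a worst-case statement. We have not optimized the constants: our $\kappa$ is very close to one and our $\lambda_0$ is very small. The proof of Theorem~\ref{thm:upper} gives no useful rate. We do not know whether $\omega_{U_d}(\eps,\lambda)$ is bounded by a power of $\eps$, and our lower bound does not cover $d=2$.
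\end{remark}

\section{Empirical ranks}\label{sec:emp}

Let $\hat P_n$ be the empirical distribution of distinct points $y_1,\dots,y_n$, and keep the continuous reference $U_d$. This is the semi-discrete case of \cite[Section 4]{CGHH}. The sets $\QQ_{\hat P_n}^{-1}(y_i)$ are the convex cells of a power diagram, and any point of the $i$th cell is an empirical vector rank of $y_i$ in the sense of \cite{CGHH}. We select the $U_d$-barycenter of the cell, and call its norm $\hat r_n(y_i)$. For $d=1$, replacing one observation changes the other ranks by a total of at most $2$.

\begin{corollary}[Effect of one observation]\label{cor:sample}
There is an absolute constant $c>0$ such that, for $d\ge3$ and $n\ge n_0(d)$, there are two samples $(y_1,\dots,y_{n-1},y_n)$ and $(y_1,\dots,y_{n-1},y_n')$ of distinct points of $\R^d$ whose semi-discrete ranks $\hat r_n,\hat r_n'$ satisfy
\[
\sum_{i=1}^{n-1}|\hat r_n(y_i)-\hat r_n'(y_i)|\ge n^{c/d}.
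\]
\end{corollary}

\appendix

\section{Parallel partitions and funnels}\label{app:A}

\subsection{Parallel partitions}

A \emph{cut} of a pair of convex sets $(K,K')$ is given by a vector $v\ne0$ and two numbers $c,c'$. It replaces the pair by the two pairs
\[
\big(K\cap\{v^\top u\le c\},\,K'\cap\{v^\top u\le c'\}\big),\qquad
\big(K\cap\{v^\top u\ge c\},\,K'\cap\{v^\top u\ge c'\}\big).
\]
A \emph{parallel partition} is a family $(K_j,K_j')_{j\le J}$ obtained from $(\R^d,\R^d)$ by finitely many successive cuts. Empty pieces are allowed.

\begin{lemma}[Realization by transport maps]\label{lem:real}
Given a parallel partition and $\delta>0$, there are distinct points $y_1,\dots,y_J$ and distributions $P_0,P_0'$ carried by them whose cells $L_j=\QQ_{P_0}^{-1}(y_j)$ and $L_j'=\QQ_{P_0'}^{-1}(y_j)$ satisfy
\[
\textstyle\sum_j\big[U_d(L_j\triangle K_j)+U_d(L_j'\triangle K_j')\big]\le\delta .
\]
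\end{lemma}

The lower bounds in the main text follow from this lemma and a purely geometric statement.

\begin{theorem}[Amplifying partitions]\label{thm:part}
There are absolute constants $\gamma,\lambda_0\in(0,1)$ with the following property. For $d\ge3$, there is $C=C(d)$ such that, for every small enough $\rho_0>0$, some parallel partition with $J\le C\rho_0^{-d}$ and some set $M$ of indices satisfy
\begin{gather}
\sum_j|U_d(K_j)-U_d(K_j')|\le C\rho_0,\qquad
\sum_{j\in M}U_d(K_j)\ge\rho_0^{1-\gamma}/C,\label{eq:masses}\\
\inf_{u\in K_j'}\|u\|-\sup_{u\in K_j}\|u\|\ge3\lambda_0\quad\text{for all }j\in M.\label{eq:gap}
\end{gather}
\end{theorem}

\subsection{Funnels}

We build the partition in a three-dimensional model with coordinates $(r,x,z)$. Let
\[
g(r):=\min_{i\in\mathbb Z}\tfrac12(2^ir+2^{-i}),\qquad
\mathcal D:=\{0<r\le1,\ 0\le z\le g(r)\},\qquad
d\nu:=r^{-2}\,dr\,dx\,dz .
\]
The function $g$ is concave, piecewise affine away from $0$, and satisfies $\sqrt r\le g(r)\le2\sqrt r$. A pair of subsets of $\mathcal D$ is \emph{balanced} if its members have the same finite $\nu$-mass. A cut of a balanced pair is \emph{balanced} if one, and hence both, of the resulting pairs is balanced.

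\begin{definition}[Funnel]
A \emph{funnel} is a balanced pair of the form
\begin{align*}
K&=\mathcal D\cap\{r\ge\rho,\ \ 0\le x-\beta(r)\le w(r),\ \ z\le h(r)\},\\
K'&=\mathcal D\cap\{r\ge\rho(1+\tau),\ \ 0\le x-\beta'(r)\le w(r)+\xi w(\rho),\ \ z\le h(r)+\zeta h(\rho)\},
\end{align*}
where $\beta,\beta',w,h$ are affine, $\beta'-\beta$ is constant, $\xi,\zeta\in\R$, and $\rho,\tau,w(\rho),h(\rho)>0$. Its \emph{radius} is $\rho$. Its \emph{slopes} $a,b$ are defined by $w(\rho r)/w(\rho)=1+a(r-1)$ and $h(\rho r)/h(\rho)=1+b(r-1)$. Its \emph{length}, \emph{flux} and \emph{share} are
\[
I:=\log\frac{\rho}{h(\rho)^2},\qquad
\Phi:=\frac{\tau\,w(\rho)h(\rho)}{\rho},\qquad
S:=\frac{Ia\zeta}{\tau}.
\]
\end{definition}

The wall $z=h(r)$ leaves $\mathcal D$ at $r\asymp\rho e^I$. To first order, $\Phi$ is the mass displaced at the narrow end, and $S$ is the proportion of it that is absorbed by the shift of that wall.

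Let $k$ be a large integer. A funnel is \emph{admissible} if
\[
\rho\le e^{-3k},\quad a,b\in[\tfrac12,2],\quad k/2\le I\le3k,\quad |\xi|\le\tau\le1/k,\quad|S|\le25 .
\]
It is \emph{standard} if, in addition,
\[
2k\le I\le2k+1,\qquad k^{-2}/2\le\tau\le k^{-2},\qquad|S|\le2 .
\]
In the next two lemmas and their proofs, all implied constants are absolute. In particular, they do not depend on $k$.

\begin{lemma}[One step]\label{lem:step}
Let $k$ be large enough, and let $a_1,b_1\in\{1/3,\sqrt2-1\}$. Five balanced cuts of an admissible funnel produce, among other pairs, two funnels with slopes in $[\frac12,2]$:
\begin{itemize}
\item[(i)] a \emph{successor}, with $\rho_+=2\rho$, $|\xi_+|\le\tau_+$, $|S_+|\le\max(2,0.9|S|)$, and
\[
I_+=I+\log\frac2{(1+b_1)^2},\qquad
\frac{\Phi_+}\Phi=1+O(1/k),\qquad
\frac{\tau_+}\tau=\frac{2+O(1/k)}{(1+a_1)(1+b_1)};
\]
\item[(ii)] a \emph{branch}, with $\rho_\circ=8e^{I/2}\rho$, $|\xi_\circ|\le\tau_\circ$, and
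\[
I_\circ=I/2+O(1),\qquad\Phi_\circ\asymp\Phi,\qquad\tau_\circ\asymp e^{-I/2}\tau .
\]
Moreover, $|S_\circ|\le25$ if $|S|\le2$.
\end{itemize}
\end{lemma}

\begin{lemma}[Doubling of the flux]\label{lem:double}
Let $k$ be large enough. From a standard funnel with radius $\rho\le e^{-18k}$ and flux $\Phi$, one obtains by $O(k^2)$ balanced cuts, among other pairs, $k$ standard funnels with radii in $[e^k\rho,e^{15k}\rho]$ and total flux at least $2\Phi$.
\end{lemma}

\section{Proofs}\label{app:B}

\subsection{Proof of Lemma \ref{lem:real}}

The cuts form a binary tree with leaves $j=1,\dots,J$. Along the path to leaf $j$, let $(v_i,c_i,c_i')$, $i=0,1,\dots$, be the cuts, and let $s_i=\pm1$ record the side taken, so that $K_j=\bigcap_i\{s_i(v_i^\top u-c_i)\ge0\}$. For $\eta>0$, put
\[
A_j(u):=\sum_i\eta^is_i(v_i^\top u-c_i),\qquad y_j:=\nabla A_j .
\]
Define $A_j'$ in the same way with $c_i'$; it has the same gradient. If the paths to $j$ and $l$ separate at depth $i$, then
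\[
A_j(u)-A_l(u)=2\eta^is_i(v_i^\top u-c_i)+O\big(\eta^{i+1}(1+\|u\|)\big).
\]
Thus the $y_j$ are distinct for small $\eta$. If $u\in K_j$ lies on none of the cutting hyperplanes, then $j$ is the only maximizer of $l\mapsto A_l(u)$ for small $\eta$. The same holds for $K_j'$ and $A_l'$. Take $P_0=\nabla(\max_jA_j)\#U_d$ and $P_0'=\nabla(\max_jA_j')\#U_d$. The two gradients are the quantile maps of $P_0$ and $P_0'$, and the claim follows by dominated convergence as $\eta\to0$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

\step{1} We normalize. Use the coordinates $r/\rho$, $(x-\beta(r))/w(\rho)$, $z/h(\rho)$ in $K$, and the same with $\beta'$ in $K'$. Since $\beta'-\beta$ is constant, parallel planes in the new coordinates are parallel in the old ones. We keep the names $r,x,z$ and measure mass in units of $w(\rho)h(\rho)/\rho$. Then the density is still $r^{-2}$, the flux is $\tau$, and
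\[
w(r)=1+a(r-1),\qquad h(r)=1+b(r-1).
\]
The set $\mathcal D$ becomes $\{0<r\le1/\rho,\ 0\le z\le\tilde g(r)\}$, where $1/\rho\ge e^I$ and $e^{I/2}\sqrt r\le\tilde g(r)\le2e^{I/2}\sqrt r$.

All the pieces below have rectangular sections at fixed $r$. Let $W,W'\ge0$ be the widths of a pair and $H,H'$ its heights before truncation by $\tilde g$. Suppose that, for $r\ge r_*$, where $1\le r_*\le e^I$,
\[
W\le2r,\qquad r/3\le H\le2r,\qquad|W'-W|\le\delta,\qquad|H'-H|\le\delta,
\]
with $\delta\le1/10$. Then
\begin{equation}\label{eq:excess}
\int_{r_*}^{1/\rho}\big[W'(H'\wedge\tilde g)-W(H\wedge\tilde g)\big]\frac{dr}{r^2}
=\int_{r_*}^{e^I}\big[(W'-W)H+W(H'-H)\big]\frac{dr}{r^2}+O(\delta).
\end{equation}
Indeed, for $r\le e^I/9$ the truncation is inactive, and the integrands differ by at most $\delta^2/r^2$. For $r\ge100e^I$, both minima equal $\tilde g$, and the left integrand is at most $2\delta e^{I/2}r^{-3/2}$ in absolute value. In between, both integrands are $O(\delta/r)$.

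Call \emph{trunk} the pair that retains the narrow end as the cuts proceed. Its profiles $W,H$ are $2$-Lipschitz, with $W(1)=H(1)=1$, and its second member starts at $r=1+\tau$. The mass of its second member minus that of its first is therefore
\begin{equation}\label{eq:balance}
-\tau+\int_1^{e^I}\big[(W'-W)H+W(H'-H)\big]\frac{dr}{r^2}+O(\tau^2+\delta).
\end{equation}
Put $\sigma:=\tau/I$, and write $\approx$ for equality up to $O(\tau/k^2)$. Admissibility gives $\zeta=O(\tau/k)$. For the funnel itself, \eqref{eq:balance} vanishes, so $I(b\xi+a\zeta)=\tau+O(\tau/k+|\xi|)$. Hence $\xi=O(\tau/k)$ and
\begin{equation}\label{eq:r0}
b\xi+a\zeta\approx\sigma .
\end{equation}

\step{2} We make three cuts. In each, the plane used in the second member is shifted by an offset $\eta$, and \eqref{eq:balance} will take the form $cI\eta+O(\tau+|\eta|)$ with $c\ge1/4$. The mass difference is continuous in $\eta$, so for large $k$ it vanishes at some $\eta=O(\tau/k)$. We choose such an offset. The error in \eqref{eq:balance} is then $O(\tau/k)$.

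\emph{First cut.} Let $r_0:=e^{I/2}$ and $h_1(r):=h(r_0)+b_1(r-r_0)$. The trunk keeps $z\le h_1(r)$ in $K$ and $z\le h_1(r)+\zeta_1$ in $K'$. Now $H=h\wedge h_1$, and $H'-H$ equals $\zeta$ for $r\le r_0/2$ and $\zeta_1$ for $r\ge2r_0$. The integrals of $H/r^2$ over $[1,r_0]$ and $[r_0,e^I]$ are $bI/2+O(1)$ and $b_1I/2+O(1)$. Those of $W/r^2$ are both $aI/2+O(1)$. So the integral in \eqref{eq:balance} is $\frac I2[(b\xi+a\zeta)+(b_1\xi+a\zeta_1)]+O(\delta)$. Balance and \eqref{eq:r0} give
\begin{equation}\label{eq:r1}
b_1\xi+a\zeta_1\approx\sigma .
\end{equation}

\emph{Second cut.} Let $w_1(r):=1+a_1(r-1)$. The trunk keeps $x\le w_1(r)$, respectively $x\le w_1(r)+\xi_1$. Now $W=w_1$ and $W'=(w+\xi)\wedge(w_1+\xi_1)$. Since $a-a_1>0.08$, we have $W'-W=\xi_1$ for $r\ge2$. Balance gives
\begin{equation}\label{eq:r2}
(b+b_1)\xi_1+a_1(\zeta+\zeta_1)\approx2\sigma .
\end{equation}
Call the pair removed by this cut the \emph{wedge}.

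\emph{Third cut.} Let $h_2(r):=1+b_1(r-1)$. The trunk keeps $z\le h_2(r)$, respectively $z\le h_2(r)+\zeta_2$. We have $h-h_2=(b-b_1)(r-1)$ and $h_1-h_2=(b-b_1)(r_0-1)$. So now $H=h_2$, and $H'-H=\zeta_2$ for $r\ge2$. Balance gives
\begin{equation}\label{eq:r3}
b_1\xi_1+a_1\zeta_2\approx\sigma .
\end{equation}

Let $\theta:=a_1/a$ and $t:=b_1/b$; both lie in $[1/6,5/6]$. Recall that $S=a\zeta/\sigma$, and put $S_1:=a\zeta_1/\sigma$. Equations \eqref{eq:r0}--\eqref{eq:r2} yield
\begin{equation}\label{eq:solve}
S_1=1-t+tS+O(1/k),\qquad
\frac{b_1\xi_1}\sigma=\frac t{1+t}\big(2-\theta(S+S_1)\big)+O(1/k).
\end{equation}

\step{3} We obtain the successor. By \eqref{eq:excess} and \eqref{eq:r3}, on $\{r\ge2\}$ the second member of the trunk exceeds the first by the mass $\tau(1+O(1/k))$. Its slab $2\le r\le2(1+\tau_+)$ has mass
\[
\tau_+\,\frac{(1+a_1)(1+b_1)}2\,\big(1+O(\tau_++\tau/k)\big).
\]
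Choose $\tau_+>0$ to make these equal, and cut at $r=2$, respectively $r=2(1+\tau_+)$. The outer pair is a funnel, and the formulas for $\rho_+,I_+,\tau_+,\Phi_+$ follow. Its slopes $2a_1/(1+a_1)$ and $2b_1/(1+b_1)$ belong to $\{1/2,2-\sqrt2\}$. Also $\xi_+=\xi_1/(1+a_1)=O(\tau_+/k)$ and $\zeta_+=\zeta_2/(1+b_1)$. By \eqref{eq:r3} and \eqref{eq:solve},
\[
S_+=\frac{a_1\zeta_2}\sigma+O(1/k)=\frac{1-t}{1+t}+\frac{2t}{1+t}\cdot\theta\,\frac{S+S_1}2+O(1/k).
\]
Let $m=\max(2,|S|)$. Then $|S_1|\le m+O(1/k)$, and the main term above is a convex combination of $1$ and $\theta(S+S_1)/2$. Hence $|S_+|\le\frac56m+O(1/k)\le0.9m$. This proves (i).

\step{4} We obtain the branch. Let $r_1:=8r_0$. For $r\ge r_1$, the wedge has
\[
W=(a-a_1)(r-1),\qquad W'-W=\xi-\xi_1,\qquad H=h_1,\qquad H'-H=\zeta_1,
\]
and the lower boundaries of its two members in the $x$ direction differ by a constant. By \eqref{eq:excess}, on $\{r\ge r_1\}$ its second member exceeds the first by the mass $\frac I2\sigma_\circ+O(\tau/k)$, where $\sigma_\circ:=b_1(\xi-\xi_1)+(a-a_1)\zeta_1$. By \eqref{eq:r1} and \eqref{eq:solve},
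\begin{align*}
\frac{\sigma_\circ}\sigma
&=1-\frac t{1+t}\big(2-\theta(S+S_1)\big)-\theta S_1+O(1/k)\\
&=\frac{1-t}{1+t}+\frac{\theta\,(tS-S_1)}{1+t}+O(1/k)
=(1-\theta)\frac{1-t}{1+t}+O(1/k).
\end{align*}
The main term lies in $[1/66,1]$, so the excess mass is positive and of exact order $\tau$.

We have $W(r_1)\asymp H(r_1)\asymp r_1$, and the truncation by $\tilde g$ is inactive on $[r_1,2r_1]$. As in Step 3, there is a balanced cut at $r=r_1$, respectively $r=r_1(1+\tau_\circ)$, with
\[
\tau_\circ\,\frac{W(r_1)H(r_1)}{r_1}=\frac I2\,\sigma_\circ\,\big(1+O(1/k)\big).
\]
The outer pair is a funnel, and the left side is its flux. Thus $\Phi_\circ\asymp\Phi$ and $\tau_\circ\asymp\tau/r_1$. Its length is $I+\log r_1-2\log H(r_1)=I/2+O(1)$. Its slopes are $r_1/(r_1-1)$ and $8b_1r_0/(h(r_0)+7b_1r_0)$; the latter lies in $[8/13,8/7]$ because $0<h(r_0)\le2r_0$. Next, $\xi_\circ=(\xi-\xi_1)/W(r_1)=O(\tau_\circ/k)$. Finally, $\zeta_\circ=\zeta_1/H(r_1)$, so
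\[
S_\circ=\frac{(a-a_1)\zeta_1}{\sigma_\circ}+O(1/k)=\frac{1+t}{1-t}\,S_1+O(1/k).
\]
If $|S|\le2$, this is at most $22+O(1/k)$ in absolute value. \qed

\subsection{Proof of Lemma \ref{lem:double}}

Apply Lemma~\ref{lem:step} $k$ times with $a_1=b_1=\sqrt2-1$, passing each time to the successor. The length is unchanged, $|S|\le2$ persists, and $\tau$ and $\Phi$ change by factors $(1+O(1/k))^k\asymp1$. We obtain $k$ admissible branches, each with
\[
I=k+O(1),\qquad\tau\asymp k^{-2}e^{-k},\qquad\text{flux}\asymp\Phi .
\]

We restore each branch to standard form in two phases, following successors only. In the first phase, take $a_1=\sqrt2-1$ and $b_1=1/3$. Each step adds $\log(9/8)$ to $I$ and multiplies $\tau$ by $(9/8)^{1/2}(1+O(1/k))$. Stop as soon as $I\ge2k$; at that point $\tau\asymp k^{-2}e^{-k/2}$. In the second phase, take $a_1=1/3$ and $b_1=\sqrt2-1$. Each step leaves $I$ unchanged and multiplies $\tau$ by a factor of the same form. Stop as soon as $\tau\ge k^{-2}/2$.

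Each phase takes $k/\log(9/8)+O(1)$ steps, a number between $8k$ and $9k$. This is enough to bring $|S|$ from $25$ down to $2$. In all, the radius has been multiplied by at least $e^k$ and at most $2^{19k}\cdot8e^{k+1/2}\le e^{15k}$. So every funnel to which we applied Lemma~\ref{lem:step} was admissible, and the $k$ final ones are standard. The two phases change the flux by a factor $(1+O(1/k))^{18k}\asymp1$. The total flux is therefore at least $ck\Phi$ for an absolute $c>0$, and it suffices to take $k\ge2/c$. \qed

\subsection{Proof of Theorem \ref{thm:part}}

Fix $k$ large enough for Lemma~\ref{lem:double} and for Step 1 below. It is now an absolute constant. Set
\[
\rho_*:=e^{-18k},\qquad\gamma:=\frac{\log2}{15k},\qquad\lambda_0:=\frac{\rho_*}{32k^2},
\]
and let $\rho_0<\rho_*$.

\step{1} We start the construction. Take $\rho=\rho_0$, $\beta=\beta'=0$, $w(r)=r$, $h(r)=e^{-k}\rho_0^{-1/2}r$, $\tau=k^{-2}$ and $\zeta=0$. By \eqref{eq:balance}, some $\xi=O(\tau/k)$ makes the pair balanced. It is a standard funnel, with $I=2k$ and flux $\Phi_0=k^{-2}e^{-k}\sqrt{\rho_0}$. Both members lie in the polytope
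\[
\Pi:=\mathcal D\cap\{r\ge\rho_0,\ 0\le x\le2r,\ z\le h(r)\},\qquad\nu(\Pi)\le8 .
\]
Two cuts extract the funnel from $(\Pi,\Pi)$: one at $r=\rho_0$, respectively $r=\rho_0(1+\tau)$, and one at $x=r$, respectively $x=r+\xi\rho_0$. The first discarded pair has masses $0$ and $2\Phi_0$. The masses of the second then also differ by $2\Phi_0$. All later cuts in $\Pi$ will be balanced.

\step{2} We iterate. Apply Lemma~\ref{lem:double} to this funnel, and then to every standard funnel it returns, as long as the radius is at most $\rho_*$. There are at most $k^{-1}\log(1/\rho_0)$ generations, hence $O(1/\rho_0)$ cuts. No line of descent stops before generation $N:=\lfloor\log(\rho_*/\rho_0)/(15k)\rfloor$, and every application increases the total flux. The terminal funnels therefore have radii larger than $\rho_*$ and total flux at least $2^N\Phi_0\asymp\rho_0^{1/2-\gamma}$.

In each terminal funnel, make a balanced cut at $r=\rho(1+\tau/2)$ in the first member; the matching plane in the second member exists by continuity. Mark the inner pair. Its members have $\nu$-mass at least $\Phi/4$. They lie in $\{r\le\rho(1+\tau/2)\}$ and $\{r\ge\rho(1+\tau)\}$ respectively, so their $r$ coordinates are separated by at least $\rho\tau/2\ge8\lambda_0$.

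\step{3} We embed the model in the ball. Constants may now depend on $d$. Let $\alpha:=\rho_0$, and lift each set $E\subseteq\Pi$ to
\[
\tilde E:=\big\{\tfrac12(r,\ \alpha x,\ \alpha\sqrt{\rho_0}\,z,\ \alpha v):\ (r,x,z)\in E,\ v\in[0,r]^{d-3}\big\}\subset\R^d .
\]
Cuts lift to cuts, and $\tilde\Pi$ is a polytope with $O(\log(1/\rho_0))$ facets. On $\Pi$ we have $x\le2r$ and $\sqrt{\rho_0}\,z\le2r$. So $\tilde\Pi$ lies within an angle $O(\alpha)$ of the first axis, and $\|u\|=\frac r2(1+O(\alpha^2))$ on it. Writing the density of $U_d$ as $c_d\|u\|^{1-d}$ and integrating out $v$, we get
\begin{equation}\label{eq:lift}
U_d(\tilde E)=\tfrac12c_d\,\alpha^{d-1}\sqrt{\rho_0}\ \nu(E)\,\big(1+O(\alpha^2)\big).
\end{equation}

For a large constant $C_1$, consider the hyperplanes $u_i=mC_1\alpha u_1$, where $2\le i\le d$, $m\in\mathbb Z$ and $|m|\le1/(C_1\alpha)$. They divide $\R^d$ into $O(\alpha^{1-d})$ cones, of which at least a constant multiple of $\alpha^{1-d}$ contain a rotated copy of $\tilde\Pi$. Starting from $(\R^d,\R^d)$, cut along these hyperplanes and then along the facets of one copy in each such cone, identically in both members. In each copy, make the rotated lifts of the cuts of Steps 1 and 2. The result is a parallel partition with $J=O(\rho_0^{-d})$. Let $M$ index the marked pairs.

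By \eqref{eq:lift} and Step 1, the first sum in \eqref{eq:masses} is $O(\sqrt{\rho_0}\,(\Phi_0+\alpha^2))=O(\rho_0)$. By Step 2, the second is at least a constant times $\sqrt{\rho_0}\,\rho_0^{1/2-\gamma}$. The norms in a marked pair are separated by $4\lambda_0-O(\alpha^2)$, which gives \eqref{eq:gap}. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:depth}}

Here $c,C$ denote positive constants depending on $d$. Apply Lemma~\ref{lem:real}, with $\delta=\rho_0$, to the partition of Theorem~\ref{thm:part}. For small $\rho_0$, the weights $\pi_j,\pi_j'$ of $P_0,P_0'$ satisfy
\begin{equation}\label{eq:weights}
\sum_j|\pi_j-\pi_j'|\le C\rho_0,\qquad\sum_{j\in M}\pi_j\wedge\pi_j'\ge c\rho_0^{1-\gamma}.
\end{equation}
Let $P,P'$ be the convolutions of $P_0,P_0'$ with a centered spherical Gaussian of variance $\varsigma^2$. Then $\TV(P,P')\le C\rho_0$. Take disjoint neighborhoods $V_j$ of the $y_j$. As $\varsigma\to0$, we have $\liminf(P\wedge P')(V_j)\ge\pi_j\wedge\pi_j'$, and (F1) gives
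\[
P\{y\in V_j:\ \RR_P(y)\notin K_j\}=U_d\{u\notin K_j:\ \QQ_P(u)\in V_j\}\to U_d(L_j\setminus K_j).
\]
The same holds with primes. For small $\varsigma$, the set
\[
\textstyle\bigcup_{j\in M}\{y\in V_j:\ \RR_P(y)\in K_j,\ \RR_{P'}(y)\in K_j'\}
\]
therefore has $(P\wedge P')$-measure at least $c\rho_0^{1-\gamma}-2\rho_0$. On this set, $r_{P'}-r_P\ge3\lambda_0$ by \eqref{eq:gap}. The theorem follows with $\rho_0=\eps/C$ and $\kappa=1-\gamma/2$.

For the corollary, let $G$ be $P\wedge P'$ normalized to mass one. Both $P$ and $P'$ dominate $(1-\eps)G$, so both have the form $(1-\eps)G+\eps H$. By the triangle inequality, the rank function of one of them differs from $r_G$ by more than $\lambda_0/2$ on a set of $G$-measure at least $\eps^\kappa/2$. Depth is a continuous, strictly decreasing function of the rank on $[0,1]$, which gives $\lambda_d$. \qed

\subsection{Proof of Corollary \ref{cor:sample}}

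Take $\rho_0=n^{-1/(2d+1)}$ and $P_0,P_0'$ as above, so that $J^2/n\le C\rho_0$. Round their weights to probability vectors with entries in $n^{-1}\mathbb Z$, changing each entry by at most $1/n$. The bounds \eqref{eq:weights} persist with other constants. By (F4), the new cells differ from the $K_j$ and $K_j'$ by sets of total measure at most $C\rho_0$.

Form two samples of size $n$, with respectively $n\pi_j$ and $n\pi_j'$ distinct points near $y_j$, of which exactly $n(\pi_j\wedge\pi_j')$ are shared. They differ in at most $Cn\rho_0$ points. If the points are close enough to the $y_j$, (F1) shows that the unions of the cells of the points near each $y_j$ still differ from the $K_j$, respectively the $K_j'$, by total measure at most $C\rho_0$.

Call a shared point near $y_j$ \emph{good} if its cell in the first sample has at most a fraction $\lambda_0/2$ of its mass outside $K_j$, and likewise for the second sample and $K_j'$. Each cell has mass $1/n$, so all but $Cn\rho_0$ shared points are good. The sets $K_j,K_j'$ are convex and the ball has diameter $2$. Hence the two barycenters of a good point lie within $\lambda_0$ of $K_j$ and $K_j'$ respectively. If $j\in M$, their norms differ by at least $\lambda_0$, by \eqref{eq:gap}. The ranks of the shared points thus change by a total of at least $cn\rho_0^{1-\gamma}$.

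Pass from one sample to the other by replacing one point at a time. In at least one of these replacements, the total change is at least $c\rho_0^{-\gamma}/C$. For large $n$, this exceeds $n^{\gamma/(3d)}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By (F1) and approximation in total variation, at the cost of doubling $\eps$, we may assume that $P,P'$ have densities $p,p'$ that are positive on a closed ball $\mY$ and vanish outside it. Write $\RR_P=\nabla\varphi$ and $\RR_{P'}=\nabla\varphi'$, with $\varphi,\varphi'$ convex and $1$-Lipschitz on $\R^d$. Let $f$ be the density of $U_d$. For $Y\sim P$ and $s\in(0,1)$, put
\[
X:=\RR_P(Y),\quad\Delta:=\RR_{P'}(Y)-X,\quad Z_s:=X+\Delta/s,\quad\ell:=p'(Y)/p(Y).
\]
Recall that $\|X\|$ is uniform on $[0,1]$.

\step{1} We prove a contact inequality. Let
\[
\varphi_s:=\varphi+\frac{\varphi'-\varphi}s,\qquad
\chi(z):=\max_{y\in\mY}[z^\top y-\varphi_s(y)],\qquad
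\Gamma(y):=\max_{z\in\mathbb S^d}[z^\top y-\chi(z)].
\]
Then $\Gamma$ is convex and $1$-Lipschitz, and $\Gamma\le\varphi_s$ on $\mY$. Let $A_s:=\{y\in\mY:\Gamma(y)=\varphi_s(y)\}$. For a.e.\ $z\in\mathbb S^d$, the maximizer $y=\nabla\chi(z)$ belongs to $A_s$, and $z\in\partial\Gamma(y)$.

We claim that $\mu:=\nabla\chi\#U_d$ is absolutely continuous. The convex function $\Psi:=s\Gamma+(1-s)\varphi$ satisfies $\Psi\le\varphi'$ on $\mY$, with equality on $A_s$. So if $y\in A_s$ and $v\in\partial\Psi(y)$, then $v\in\mathbb S^d$, and $y$ maximizes $v^\top y-\varphi'(y)$ over $\mY$. For a.e.\ $v$, this maximizer is unique and equals $\QQ_{P'}(v)$. If $E\subseteq A_s$ is Lebesgue null, then $P'(E)=0$, so $\partial\Psi(E)$ is null. By (F3), $\partial\Gamma(E)$ is null too, and $\mu(E)=0$.

It follows that $\nabla\Gamma\#\mu=U_d$. At a.e.\ point of $A_s$, we have $\nabla\Gamma=\nabla\varphi_s$ and $0\le D^2\Gamma\le D^2\varphi_s$. By (F2), the density of $\mu$ is at most $1_{A_s}f(\nabla\varphi_s)\det D^2\varphi_s$, and $p=f(\nabla\varphi)\det D^2\varphi$ on $\mY$. For $\Lambda>0$, integrate $\|z\|^{-1}1\{\|z\|\ge e^{-\Lambda}\}$ against $U_d=\nabla\Gamma\#\mu$. This gives
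\begin{equation}\label{eq:abp}
\Lambda\le\E\frac{W_s}{\|X\|},\qquad
W_s:=1\{Y\in A_s,\ e^{-\Lambda}\le\|Z_s\|\le1\}\,\frac{\|X\|^d}{\|Z_s\|^d}\,J_s,
\end{equation}
where $J_s:=\det D^2\varphi_s(Y)/\det D^2\varphi(Y)$. On $A_s$, Minkowski's determinant inequality applies to $D^2\varphi'=(1-s)D^2\varphi+sD^2\varphi_s$. With (F2), it gives
\begin{equation}\label{eq:mink}
1-s+sJ_s^{1/d}\le\ell^{1/d}\Big(\frac{\|X+\Delta\|}{\|X\|}\Big)^{1-1/d},\qquad X+\Delta=(1-s)X+sZ_s .
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
W_s/\|X\|\le\ell\,s^{-d}\,\|X+\Delta\|^{d-1}\|Z_s\|^{-d}.
\end{equation}

\step{2} We average over $s$. For $\Lambda,T>0$, define
\[
N(\Lambda,T):=\Lambda^{-1}\,\E\big[\|X\|^{-1};\ \|X\|\ge e^{-\Lambda},\ \|\Delta\|>2e^{-T}\big].
\]
It lies in $[0,1]$ and is nondecreasing in $T$. Fix $\Lambda\ge100$ and $T\ge100\Lambda$, and put $\Lambda_+:=2T+\Lambda$. We average \eqref{eq:abp} over $s\in[e^{-2T},e^{-T}]$ with respect to $ds/(Ts)$. Below, $o(1)$ tends to zero with $\eps$ for fixed $d,\Lambda,T$, uniformly in everything else. We need only consider outcomes with $W_s\ne0$, for which $e^{-\Lambda}\le\|Z_s\|\le1$ and $\|\Delta\|\le2s$.

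By \eqref{eq:crude}, the event $\ell>1+\sqrt\eps$ contributes at most
\[
e^{d\Lambda_+}\,\E[\ell;\ \ell>1+\sqrt\eps]\le e^{d\Lambda_+}(\eps+\sqrt\eps)=o(1).
\]
Assume from now on that $\ell\le1+\sqrt\eps$, and let $q:=\|Z_s\|/\|X\|\ge e^{-\Lambda}$. By concavity, the right side of \eqref{eq:mink} is at most $(1+\sqrt\eps)\big(1+(1-\frac1d)s(q-1)\big)$. Hence
\begin{equation}\label{eq:fine}
W_s\le\Big(1-\frac1d+\frac1{dq}+o(1)\Big)^d\le\exp\big(q^{-1}-1+o(1)\big).
\end{equation}
We distinguish three ranges of $\|X\|$.

(a) Suppose $\|X\|<e^{-\Lambda_+}$. Then $\|X+\Delta\|\le2s\|Z_s\|$, and \eqref{eq:crude} gives $W_s/\|X\|\le2^de^\Lambda/s$. This range has probability $e^{-\Lambda_+}$, so its averaged contribution is at most $2^d/T$.

(b) Suppose $e^{-\Lambda_+}\le\|X\|<e^{-\Lambda}/100$. Then $q\ge100$, and \eqref{eq:fine} gives $W_s\le0.38$ for small $\eps$. Also $0.99e^{-\Lambda}\le\|\Delta\|/s\le1.01$. This confines $\log s$ to an interval of length at most $\Lambda+1$, and forces $\|\Delta\|>2e^{-\Lambda_+-1}$. The averaged contribution is at most
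\[
0.38\,\frac{\Lambda+1}T\,\Lambda_+\,N(\Lambda_+,\Lambda_++1)\le0.8\,\Lambda\,N(\Lambda_+,\Lambda_++1).
\]

(c) Suppose $\|X\|\ge e^{-\Lambda}/100$. If $\|\Delta\|\le s\|X\|/T$, then $|q-1|\le1/T$. So $W_s\le1+2/T$ for small $\eps$, while $\|X\|\ge e^{-\Lambda-1/T}$ and $\|\Delta\|\le2e^{-T}$. These outcomes contribute at most
\[
(1+2/T)\big[\Lambda(1-N(\Lambda,T))+1/T\big].
\]
Otherwise $\|\Delta\|/2\le s<T\|\Delta\|/\|X\|$, which confines $\log s$ to an interval of length at most $\log(200Te^\Lambda)$. By \eqref{eq:fine}, $W_s/\|X\|\le C(\Lambda)$, so the averaged contribution is at most $C(\Lambda)(\log T)/T$.

Adding the contributions and dividing by $\Lambda$, we obtain
\begin{equation}\label{eq:rec}
N(\Lambda,T)\le0.8\,N(\Lambda_+,\Lambda_++1)+C(d,\Lambda)\frac{\log T}T+o(1).
\end{equation}

\step{3} We iterate. Fix $\Lambda_0\ge100$, $\eta>0$ and an integer $m$. Given $\Lambda_i$, choose $T_i\ge100\Lambda_i$ with $C(d,\Lambda_i)(\log T_i)/T_i\le\eta/2$ and $2e^{-T_i}\le\lambda$, and set $\Lambda_{i+1}:=2T_i+\Lambda_i$. For $\eps$ small enough, independently of $P$ and $P'$, \eqref{eq:rec} gives
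\[
N(\Lambda_i,T_i)\le0.8\,N(\Lambda_{i+1},T_{i+1})+\eta,\qquad0\le i<m .
\]
Thus $N(\Lambda_0,T_0)\le0.8^m+5\eta$. Since $\|X\|^{-1}\ge1$,
\[
P\{\|\RR_P-\RR_{P'}\|>\lambda\}\le e^{-\Lambda_0}+\Lambda_0(0.8^m+5\eta).
\]
The right side is made arbitrarily small by choosing first $\Lambda_0$, then $m$ and $\eta$. \qed

\subsection{Proof of Proposition \ref{prop:bench}}

Let $f,p,p'$ be the densities of $F,P,P'$. Write $R=\RR_P$, $R'=\RR_{P'}$ and $\bar R=(R+R')/2$, which is again the gradient of a convex function. By concavity of $\log\det$ and (F2), almost everywhere on $\{pp'>0\}$,
\[
\det D\bar R\ge\sqrt{\det DR\,\det DR'}\ge\frac{p\wedge p'}{\sqrt{f(R)f(R')}} .
\]
In the Gaussian case, $f(\bar R)=\sqrt{f(R)f(R')}\,e^{\|R-R'\|^2/8}$. Then (F2) with $\Theta=f$ gives $1\ge\int(1+\|R-R'\|^2/8)\,d(P\wedge P')$, whence $\int\|R-R'\|^2d(P\wedge P')\le8\eps$.

In the uniform case, let $u_0$ be the center of the ball, and let $\phi(u):=a^2-\|u-u_0\|^2$, which lies in $[0,a^2]$ on the body. Then (F2) with $\Theta=f\phi$ gives
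\begin{align*}
\int\phi\,dF\ge\int\phi(\bar R)\,d(P\wedge P')
&=\int\Big[\frac{\phi(R)+\phi(R')}2+\frac{\|R-R'\|^2}4\Big]d(P\wedge P')\\
&\ge\int\phi\,dF-a^2\eps+\frac14\int\|R-R'\|^2\,d(P\wedge P').
\end{align*}
In both cases, Chebyshev's inequality completes the proof. \qed

\end{document}
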